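\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\hp}{\widehat{\pi}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\hw}{\widehat{\omega}}
\newcommand{\hO}{\widehat{\Omega}}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of semiparametric efficiency for marginal treatment
effects with estimated propensity scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal treatment effects are commonly estimated by regressing an outcome on
a polynomial in an estimated propensity score. Patel, DiTraglia and Burgess
(2026) proposed efficient estimators of the regression coefficients and of
four average treatment effects. We give a short proof of their two efficiency
propositions. When each regressor is replaced by its tangent line, evaluated
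at the observed treatment, one instrumental variable formula describes both
the estimand and its estimator. A single expansion of that formula gives the
efficiency bound and shows that it is attained. The proof also reveals that a
matrix in the original influence function must be transposed. The original
estimators are efficient under the usual conditions for plug-in estimation,
and the transposed versions remain efficient without undersmoothing.
\end{abstract}

\section{Introduction}

People who choose a treatment may respond to it differently from people who
avoid it. The marginal treatment effect (MTE) of Heckman and Vytlacil (1999,
2005) describes this dependence. Patel, DiTraglia and Burgess (2026; hereafter
PDB) use it to study heavy drinking and blood pressure, with a genetic score
as the instrument. Such an instrument moves the probability of treatment only
a little, so errors in estimating that probability can matter a great deal.

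PDB address this problem with two propositions. The first says that a
closed-form estimator of the MTE parameters is based on their efficient
influence function, and has the same asymptotic variance as least squares. The
second gives efficient estimators of four treatment effects. The proofs use
six lemmas, mostly on point mass perturbations, followed by separate
derivative calculations for least squares and for the treatment effects.
Remainder terms are left to standard theory.

That theory offers another route. Newey (1994) gives the correction term for
an estimated conditional mean, and Chernozhukov et al.\ (2018, 2022) give limit
theorems for corrected moments. Sasaki and Ura (2023) use such corrections for
policy relevant treatment effects, and Escanciano and P\'erez-Izquierdo (2023)
treat general generated regressors. Closest to our setting, Wu et al.\ (2026,
Section 3.1) study series regression on an estimated propensity score. Their
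estimating function involves an outcome regression, and it reduces to ours
when the linear model is substituted for that regression. Thus the correction
term below is not new. Nor is the principle that a second-order remainder
identifies an influence function; see Kennedy (2022) and Chen, Kennedy and
Balakrishnan (2026).

Our contribution is a shorter argument. We write the estimand under a
perturbed distribution, and the estimator under the empirical distribution, as
the same instrumental variable formula. We then expand that formula once,
using only Taylor's theorem for a polynomial in one variable. This replaces
both the calculation of influence functions and the separate analysis of the
estimators. No correction formula or two-step limit theorem is quoted, and the
argument covers PDB's general model with interactions and any polynomial
order.

Two points about the statements need care. First, PDB do not list their
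regularity conditions, so we state the usual ones. Second, their displayed
influence function is incorrect, because one matrix in it needs to be
transposed. We prove the corrected formula, and we prove the efficiency and
equal-variance claims both for the corrected estimators and for the estimators
as PDB define them. Section 4 shows that the correction is necessary. The
proofs of the propositions are in the Supplementary Material.

\section{Model and Estimands}

\subsection{Model}

We observe $n$ independent copies of $O=(Y,A,X,Z)\sim P$, consisting of an
outcome, a binary treatment, covariates and an instrument. Put $W=(X,Z)$. We
write $E_Q$ for expectation under a distribution $Q$, and
$\pi_Q=E_Q[A\mid W]$ for its propensity score. The subscript is dropped when
$Q=P$. The empirical distribution is $P_n$, with expectation $E_n$.

The outcome is $Y=Y_0+A(Y_1-Y_0)$, and treatment is chosen according to
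\[
A=I\{\pi(W)>V\},\qquad V\mid X\sim\text{Uniform}(0,1),
\]
where $Z$ is independent of $(Y_0,Y_1,V)$ given $X$. Each mean
$E[Y_a\mid X,V]$ is a polynomial of degree at most $S$ in $V$, with
coefficients affine in $X$. Define
\[
r(x,u)=(1,\,x',\,u,\,ux',\,u^2,\dots,u^{S+1},\,u^2x',\dots,u^{S+1}x')',
\qquad R=\partial r/\partial u .
\]
If the model has no interactions between $X$ and $V$, the last $S$ blocks are
omitted. PDB's main text treats that case with $S=1$.

Given a function $F(O,u)$ and a candidate propensity score $p(W)\in[0,1]$, we
write $F_p=F(O,p(W))$. For example, $r_\pi=r(X,\pi(W))$.

\subsection{Regression Coefficients and Target Estimands}

The MTE is $\theta_{\rm MTE}(x,v)=E[Y_1-Y_0\mid X=x,V=v]$. Integrating over
$V$, as in Heckman and Vytlacil (1999), gives
\begin{equation}\label{mean}
E[Y\mid W]=E[Y_0\mid X]+\int_0^{\pi}\theta_{\rm MTE}(X,v)\,dv=r_\pi'\gamma
\end{equation}
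for a vector $\gamma$ with $\theta_{\rm MTE}=R'\gamma$. The average effects in
the population (ATE), on the treated (ATT) and on the untreated (ATU) have the
form $E[B(Y_1-Y_0)]/E[B]$. Integrating the MTE over $[0,1]$, $[0,\pi]$ or
$[\pi,1]$ shows that the numerator is $E[b_\pi]'\gamma$, with $B$ and $b$ as
in Table 1. The average selection on gains (ASG) is the ATT minus the ATU.

\begin{center}
\begin{tabular}{c|c|c}
\hline
Estimand & $B$ & $b(x,u)$\\
\hline
ATE & $1$ & $r(x,1)-r(x,0)$\\
ATT & $A$ & $r(x,u)-r(x,0)$\\
ATU & $1-A$ & $r(x,1)-r(x,u)$\\
\hline
\end{tabular}\\[4pt]
{\small Table 1. The functions $b$ are PDB's $r_{\rm ATE}$, $r_{\rm ATT}$ and
$r_{\rm ATU}$.}
\end{center}

Following PDB, we define the estimands for an unrestricted distribution $Q$ by
\begin{equation}\label{estimands}
\gamma(Q)=E_Q[r_{\pi_Q}r_{\pi_Q}']^{-1}E_Q[r_{\pi_Q}Y],\qquad
\omega(Q)=\frac{E_Q[b_{\pi_Q}]}{E_Q[B]},\qquad
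\theta(Q)=\omega(Q)'\gamma(Q).
\end{equation}
Their values at $P$ are $\gamma$, $\omega$ and $\theta$. Only the true
distribution $P$ is assumed to satisfy \eqref{mean}.

\section{Efficient Estimation and Inference}

As in PDB, efficiency refers to the estimands \eqref{estimands} in the
nonparametric model. Consider the paths $dP_t=(1+ts)\,dP$, where $s(O)$ is
bounded with mean zero. A square-integrable, mean-zero function $\varphi$ is
the \emph{efficient influence function} of an estimand $\psi$ if
\[
\psi(P_t)=\psi(P)+tE[\varphi s]+o(t)\quad\text{for every such }s.
\]
It is unique, since these $s$ are dense among the mean-zero functions in
$L_2(P)$. An estimator is \emph{efficient} if it equals
$\psi(P)+E_n[\varphi]+o_P(n^{-1/2})$. This is the usual characterization (van
der Vaart, 1998, Lemma 25.23). By the central limit theorem, such an estimator
is asymptotically normal with asymptotic variance $E[\varphi\varphi']$.

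Let $\hp$ be an estimate of $\pi$ with values in $[0,1]$. It is held fixed
inside $E$. Put $M=1+|X|$ and $\|f\|^2=E[M^2f^2]$. For bounded covariates,
this norm is equivalent to the $L_2$ norm. We use the following conditions.

\begin{itemize}
\item[(R1)] \emph{Moments and rank.} $E[M^2(M^2+Y^2)]<\infty$, the matrix
$\Omega=E[r_\pi r_\pi']$ is invertible, and $0<E[A]<1$.
\item[(R2)] \emph{Rate.} $\|\hp-\pi\|=o_P(n^{-1/4})$.
\item[(R3)] \emph{Stochastic equicontinuity.}
$(E_n-E)[c\,(\hp^k-\pi^k)]=o_P(n^{-1/2})$ for each fixed $c\in L_2(P)$ and
integer $k\ge1$.
\item[(R4)] \emph{First stage linearization.} With $K=R_\pi r_\pi'$,
\[
E[K(\hp-\pi)]=E_n[K(A-\pi)]+o_P(n^{-1/2}).
\]
\end{itemize}

Only finitely many pairs $(c,k)$ in (R3) are used. Condition (R4) is the usual
requirement behind the first-order expansion of a plug-in estimator (Newey,
1994), and typically calls for undersmoothing. PDB's proof takes such an
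expansion for least squares as given. The corrected estimators do not need
(R4). The Supplementary Material ends with sufficient conditions, including a
nonparametric first stage for which (R2)--(R4) all hold.

\subsection{Estimation of MTE Parameters}

For $f=r$ or $f=b$, take the tangent line at $u$ and evaluate it at the
observed treatment:
\[
f^\dagger(O,u)=f(X,u)+(A-u)\,\frac{\partial f}{\partial u}(X,u).
\]
Conditioning on $W$ replaces $A$ by $\pi$. Taylor's theorem therefore gives,
for every candidate $p$,
\begin{equation}\label{taylor}
\big|E[f_p^\dagger\mid W]-f_\pi\big|\le CM(p-\pi)^2,
\end{equation}
where $C$ is a constant. Now define
\begin{equation}\label{iv}
\gamma(Q,p)=E_Q[r_p\,r_p^{\dagger\prime}]^{-1}E_Q[r_pY],\qquad
\omega(Q,p)=\frac{E_Q[b_p^\dagger]}{E_Q[B]} .
\end{equation}
The first expression is the instrumental variable regression of $Y$ on
$r_p^\dagger$, with instruments $r_p$. Since $E_Q[A-\pi_Q\mid W]=0$, these
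formulas return the estimands whether or not $Q$ satisfies \eqref{mean}:
\begin{equation}\label{fisher}
\gamma(Q,\pi_Q)=\gamma(Q),\qquad \omega(Q,\pi_Q)=\omega(Q).
\end{equation}

To describe the estimators, let
\[
\hO=E_n[r_{\hp}r_{\hp}'],\qquad
\hG=E_n[(A-\hp)R_{\hp}r_{\hp}'],\qquad
\gamma_G=(\hO+G)^{-1}E_n[r_{\hp}Y].
\]
The choice $G=0$ gives the least squares estimator $\hg$, and $G=\hG$ gives
PDB's estimator $\widetilde\gamma$.\footnote{We take $R=\partial r/\partial u$,
as in PDB's supplement. Their main text omits its leading zeros.} The choice
$G=\hG'$ gives $\hg^\dagger=\gamma(P_n,\hp)$.

\begin{prop}[Efficiency for the MTE parameters]
Under (R1), the efficient influence function of $\gamma$ is
\[
\phi=\Omega^{-1}r_\pi\,(Y-r_\pi^{\dagger\prime}\gamma).
\]
Under (R1)--(R3), the estimator $\hg^\dagger$, which sets the sample mean of
the estimated $\phi$ to zero, is efficient. Under (R1)--(R4), so are $\hg$ and
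$\widetilde\gamma$, and all three have asymptotic variance $E[\phi\phi']$.
\end{prop}

The proof also gives the exact requirement. Under (R1)--(R3), each of the
three estimators $\gamma_G$ is efficient if and only if
$(\hG'-G)\gamma=o_P(n^{-1/2})$. Condition (R4) is then equivalent to
$\hG=o_P(n^{-1/2})$.

\subsection{Estimation of Treatment Effects}

For each row of Table 1, let $\hw=E_n[b_{\hp}]/E_n[B]$ and
$\hw^\dagger=\omega(P_n,\hp)$, and put
\begin{equation}\label{table}
\theta_G=\big(\hw^{\dagger\prime}-\hw'\hO^{-1}G\big)\hg .
\end{equation}
The ASG is estimated by the ATT estimate minus the ATU estimate. With $G=\hG$,
these are the four proposed estimators in PDB's Table 1.

\begin{prop}[Efficiency for the target estimands]
Under (R1), the efficient influence function of the ATE, ATT or ATU is
\[
\phi_\theta=\omega'\phi+\frac{b_\pi^{\dagger\prime}\gamma-B\theta}{E[B]},
\]
and that of the ASG is the difference of those of the ATT and ATU. All four
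estimators are efficient with $G=\hG'$ under (R1)--(R3), and with $G=\hG$ under
(R1)--(R4).
\end{prop}

Under (R1)--(R4) the uncorrected estimates $\hw'\hg$ are efficient as well,
contrary to a remark in PDB. Indeed, $\partial b/\partial u$ is $0$ or $\pm R$,
and $R$ is the first column of $Rr'$. Hence both corrections in \eqref{table}
are $O_P(|\hG|)=o_P(n^{-1/2})$. The benefit of correcting with $\hG'$ is that
(R4) can be dropped.

\section{Illustration: The Role of the Transpose}

PDB's Lemma 4 takes the derivative of $rr'$ to be $2Rr'$, whereas it is
$Rr'+rR'$. As a result, their Lemma 6 gives the function
\[
\phi_{\rm PDB}=\Omega^{-1}\big\{r_\pi(Y-r_\pi'\gamma)
-(A-\pi)R_\pi r_\pi'\gamma\big\},
\]
which has $R_\pi r_\pi'$ where $\phi$ has $r_\pi R_\pi'$.

To see that this matters, suppose that (R1) holds, $0<\pi<1$ and $Y_0=Y_1=1$.
Then $\gamma(P_t)=(1,0,\dots,0)'$ along every path, so the efficient influence
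function is zero. But $\phi_{\rm PDB}=-\Omega^{-1}R_\pi(A-\pi)$ is not zero.
Now take $\hp=\pi$, which satisfies (R2) and (R3). Then
$\hg=\hg^\dagger=\gamma$ exactly, while
\[
\widetilde\gamma-\gamma=-(\hO+\hG)^{-1}E_n[R_\pi(A-\pi)]
\]
has nonzero asymptotic variance. So (R4) cannot be dropped for
$\widetilde\gamma$.

The two functions in fact differ whenever $0<\pi<1$ and $\gamma\ne0$. Equality
would require $(r_\pi R_\pi'-R_\pi r_\pi')\gamma=0$ almost surely. The entries
corresponding to the regressors $1$ and $u$ are $R_\pi'\gamma$ and
$\pi R_\pi'\gamma-r_\pi'\gamma$. If both vanish then $r_\pi'\gamma=0$, and
hence $\gamma=0$.

\section{Conclusion}

Both of PDB's propositions follow from the tangent line bound \eqref{taylor}
and one expansion of the formulas \eqref{iv}. In applications, $\hG'$ should
be used in place of $\hG$, and standard errors should be based on $\phi$ and
$\phi_\theta$. We have not examined PDB's software or repeated their data
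analysis, so we draw no conclusion about their numerical results.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Chen, Y., E. H. Kennedy and S. Balakrishnan (2026). On the equivalence
between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen,
W. Newey and J. Robins (2018). Double/debiased machine learning for treatment
and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
\item Chernozhukov, V., J. C. Escanciano, H. Ichimura, W. K. Newey and
J. M. Robins (2022). Locally robust semiparametric estimation.
\emph{Econometrica} 90, 1501--1535.
\item Escanciano, J. C. and T. P\'erez-Izquierdo (2023). Automatic locally
robust GMM with machine-learning-generated regressors. arXiv:2301.10643.
\item Heckman, J. J. and E. Vytlacil (1999). Local instrumental variables and
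latent variable models for identifying and bounding treatment effects.
\emph{Proceedings of the National Academy of Sciences} 96, 4730--4734.
\item Heckman, J. J. and E. Vytlacil (2005). Structural equations, treatment
effects, and econometric policy evaluation. \emph{Econometrica} 73, 669--738.
\item Kennedy, E. H. (2022). Semiparametric doubly robust targeted double
machine learning: a review. arXiv:2203.06469.
\item Newey, W. K. (1994). The asymptotic variance of semiparametric
estimators. \emph{Econometrica} 62, 1349--1382.
\item Patel, A., F. J. DiTraglia and S. Burgess (2026). Efficient
semiparametric estimation of marginal treatment effects with genetic
instrumental variables. arXiv:2603.08871.
\item Sasaki, Y. and T. Ura (2023). Estimation and inference for policy
relevant treatment effects. \emph{Journal of Econometrics} 234, 394--450.
\item van der Laan, L., A. Luedtke and M. Carone (2024). Doubly robust
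inference via calibration. arXiv:2411.02771.
\item van der Laan, M. (2017). A generally efficient targeted minimum loss
based estimator based on the highly adaptive lasso. \emph{International
Journal of Biostatistics} 13(2).
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence
and Empirical Processes}. Springer.
\item Wu, J., M. Bonvini, E. H. Kennedy, J. E. Brand and Y. Xie (2026). On
regression with estimated covariates and conditional effects given the
propensity score. arXiv:2607.27685.
\end{list}}

\newpage
\begin{center}{\LARGE Supplementary Material}\end{center}

\subsection*{Notation and Preliminaries}

We treat two cases together. The triple $(Q,p,\eps)$ stands for either
\begin{itemize}
\item a \emph{path}, $(P_t,\pi_{P_t},|t|)$ with $t\to0$, under (R1); or
\item a \emph{sample}, $(P_n,\hp,n^{-1/2})$ with $n\to\infty$, under
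(R1)--(R3).
\end{itemize}
For a sample, limits and order symbols are in probability. Every matrix that
we invert converges to $\Omega$, so it is invertible for small $t$, or with
probability tending to one.

\subsection*{Two Lemmas}

\begin{lem}
Let $F(O,u)$ be a polynomial in $u$ with coefficients in $L_2(P)$. In both
cases, $\|p-\pi\|^2=o(\eps)$ and
\[
E_Q[F_p]=E[F_p]+(E_Q-E)[F_\pi]+o(\eps),\qquad (E_Q-E)[F_\pi]=O(\eps).
\]
In particular, $E_Q[F_p]=E[F_\pi]+o(\eps^{1/2})$.
\end{lem}

\begin{proof}
For a sample, the first three claims are (R2), (R3) and Chebyshev's
inequality. For a path, they hold because $(E_Q-E)[\,\cdot\,]=tE[s\,\cdot\,]$
and, uniformly in $W$,
\[
p=\frac{E[A(1+ts)\mid W]}{E[1+ts\mid W]}=\pi+O(t).
\]
The last claim follows because $E[F_p-F_\pi]=O(\|p-\pi\|)$ by the
Cauchy--Schwarz inequality.
\end{proof}

Every polynomial to which we apply Lemma 1 has coefficients bounded by a
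constant times $M(M+|Y|)$. They are therefore in $L_2(P)$ by (R1).

\begin{lem}
The functions $\phi$ and $\phi_\theta$ are square-integrable with mean zero.
In both cases,
\[
\gamma(Q,p)=\gamma+E_Q[\phi]+o(\eps),\qquad
\omega(Q,p)'\gamma(Q,p)=\theta+E_Q[\phi_\theta]+o(\eps).
\]
\end{lem}

\begin{proof}
Put $g=r\,(Y-r^{\dagger\prime}\gamma)$ and $h=b^\dagger-B\omega$, so that
$\phi=\Omega^{-1}g_\pi$ and $\phi_\theta=\omega'\phi+\gamma'h_\pi/E[B]$. These
are square-integrable by (R1). By \eqref{mean} and the definition of $\omega$,
\[
E[g_p]=E\big[r_p(r_\pi-r_p^\dagger)'\big]\gamma,\qquad
E[h_p]=E[b_p^\dagger-b_\pi].
\]
Conditioning on $W$ and using \eqref{taylor} shows that both are
$O(\|p-\pi\|^2)$, and that $E[g_\pi]=E[h_\pi]=0$. Lemma 1 now gives
\[
E_Q[g_p]=E_Q[g_\pi]+o(\eps)=O(\eps),\qquad
E_Q[h_p]=E_Q[h_\pi]+o(\eps)=O(\eps).
\]
It also gives $E_Q[r_pr_p^{\dagger\prime}]\to\Omega$ and $E_Q[B]\to E[B]$.
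Hence, by \eqref{iv},
\begin{align*}
\gamma(Q,p)-\gamma&=E_Q[r_pr_p^{\dagger\prime}]^{-1}E_Q[g_p]
 =\Omega^{-1}E_Q[g_\pi]+o(\eps),\\
\omega(Q,p)-\omega&=E_Q[B]^{-1}E_Q[h_p]=E[B]^{-1}E_Q[h_\pi]+o(\eps).
\end{align*}
Both differences are $O(\eps)$, so multiplying the two expansions gives the
second formula.
\end{proof}

\subsection*{Proof of Proposition 1}

For a path, Lemma 2 and \eqref{fisher} give
$\gamma(P_t)=\gamma+tE[\phi s]+o(t)$. So $\phi$ is the efficient influence
function. For a sample, Lemma 2 says that $\hg^\dagger$ is efficient. By
definition, it solves $E_n[r_{\hp}(Y-r_{\hp}^{\dagger\prime}\hg^\dagger)]=0$.

For the other two estimators, Lemma 1 gives $\hO\to\Omega$ and
$\hG=o_P(n^{-1/4})$. Since $(\hO+G)\gamma_G$ does not depend on $G$,
\[
(\hO+G)(\gamma_G-\hg^\dagger)=(\hG'-G)\hg^\dagger
=(\hG'-G)\gamma+o_P(n^{-1/2}).
\]
Thus $\gamma_G$ is efficient if and only if $(\hG'-G)\gamma=o_P(n^{-1/2})$.

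Finally, apply Lemma 1 to $F=(A-u)Rr'$. Here $E[F_p]=E[(\pi-p)R_pr_p']$, and
$|R_pr_p'-K|$ is at most a constant times $M^2|p-\pi|$. Therefore
\begin{equation}\label{gam}
\hG=E_n[K(A-\pi)]-E[K(\hp-\pi)]+o_P(n^{-1/2}).
\end{equation}
Under (R4) this is $o_P(n^{-1/2})$, so $G=0$ and $G=\hG$ both give efficient
estimators.\hfill$\square$

\subsection*{Proof of Proposition 2}

For a path, Lemma 2 and \eqref{fisher} identify $\phi_\theta$ as the efficient
influence function. For a sample, Lemma 2 says that
$\hw^{\dagger\prime}\hg^\dagger$ is efficient.

Put $H=\hO^{-1}G$, so that $\hg=(I+H)\gamma_G$. Substituting in \eqref{table}
gives
\[
\theta_G=\hw^{\dagger\prime}\gamma_G
+(\hw^\dagger-\hw)'H\gamma_G-\hw'H^2\gamma_G .
\]
By Lemma 1, $H$ and $\hw^\dagger-\hw$ are $o_P(n^{-1/4})$, so the last two
terms are $o_P(n^{-1/2})$. For either choice of $G$, under its stated
conditions, Proposition 1 gives $\gamma_G=\hg^\dagger+o_P(n^{-1/2})$. Hence
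$\theta_G$ is efficient. Subtracting the ATU expansions from the ATT
expansions proves the claims for the ASG.\hfill$\square$

\subsection*{Additional Results: First Stage Conditions}

The proofs above do not use this section. It shows how their hypotheses can be
met.

\paragraph{Condition (R3).}
Suppose that $E[(\hp-\pi)^2]=o_P(1)$. For every $N$,
\[
E[c^2(\hp^k-\pi^k)^2]\le k^2N^2E[(\hp-\pi)^2]+E[c^2I\{|c|>N\}],
\]
so the left side is $o_P(1)$. If $\hp$ is fitted on an independent sample,
(R3) follows from Chebyshev's inequality, conditionally on that sample.

Suppose instead that $\hp$ lies in a fixed class $\mathcal F$ of
$[0,1]$-valued functions whose bracketing integral
$\int_0^1\{\log N_{[\,]}(\delta,\mathcal F,L_2(\mu))\}^{1/2}d\delta$ is finite
for every distribution $\mu$ of $W$. For $c\ne0$, take $\mu$ to be the
distribution of $W$ under $c^2\,dP/E[c^2]$. A bracket of size $\delta$ for $p$,
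truncated to $[0,1]$, gives a bracket for $cp^k$ of $L_2(P)$ size at most
$k\delta E[c^2]^{1/2}$. So $\{cp^k:p\in\mathcal F\}$ has a finite bracketing
integral. Such a class is Donsker, and
$(E_n-E)[\widehat f-f]=o_P(n^{-1/2})$ whenever $\widehat f$ lies in it and
$E[(\widehat f-f)^2]=o_P(1)$ (van der Vaart, 1998, Theorem 19.5 and Lemma
19.24). This gives (R3).

\paragraph{Condition (R4) for linear smoothers.}
Given (R3), condition (R4) says that $E_n[K(A-\hp)]=o_P(n^{-1/2})$. Let
$\mathbf a$, $\boldsymbol\pi$ and $\mathbf k$ be the vectors of sample values
of $A$, $\pi$ and one entry of $K$. Suppose that the fitted values are
$L\mathbf a$, where $L$ depends only on $W_1,\dots,W_n$, as for kernel
regression with a deterministic bandwidth. The corresponding entry of
$E_n[K(A-\hp)]$ is
\[
n^{-1}\mathbf k'(I-L)(\mathbf a-\boldsymbol\pi)
+n^{-1}\mathbf k'(I-L)\boldsymbol\pi .
\]
Given $W_1,\dots,W_n$, the first term has mean zero and variance at most
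$n^{-2}|\mathbf k-L'\mathbf k|^2$. So (R4) holds if, for each entry,
$n^{-1}|\mathbf k-L'\mathbf k|^2=o_P(1)$ and the second term is
$o_P(n^{-1/2})$. The second term is the smoothing bias. We do not claim that
it is negligible at a cross-validated bandwidth.

\paragraph{A first stage satisfying (R2)--(R4).}
Assume (R1). Suppose that $X$ takes finitely many values and that $\pi$ is
nondecreasing in the scalar $Z$, as in PDB's simulation design. Let $\hp$ be
the isotonic regression of $A$ on $Z$ within each level of $X$, extended to a
nondecreasing function with values in $[0,1]$. Monotone functions into $[0,1]$
have $\log N_{[\,]}(\delta)=O(1/\delta)$ in $L_2(\mu)$ for every $\mu$ (van der
Vaart and Wellner, 1996, Theorem 2.7.5), so the bracketing condition holds.

We obtain the rate by a standard argument, used for example by van der Laan
(2017). Since $E_n[(A-\hp)^2]\le E_n[(A-\pi)^2]$,
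\[
E[(\hp-\pi)^2]\le(E-E_n)\big[\hp^2-\pi^2-2A(\hp-\pi)\big].
\]
The right side is $O_P(n^{-1/2})$ by the Donsker property. Hence $\hp$ is
consistent and (R3) holds. By (R3) the right side is in fact $o_P(n^{-1/2})$,
which gives (R2) because $M$ is bounded.

Among observations that share a value of $(X,\hp)$, the fitted value is the
average of $A$, and $R_{\hp}r_{\hp}'$ is constant. This is the calibration
property used for debiasing by van der Laan, Luedtke and Carone (2024). It
gives $\hG=0$, so (R4) follows from \eqref{gam}. For this first stage, $\hg$,
$\widetilde\gamma$ and $\hg^\dagger$ coincide.

\end{document}
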